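# Existence Theorems for Quasi-Variational Inequalities with Compactly Subsmooth Constraints of Non-Zero Euler Characteristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence theorem of R. Kano, N. Kenmochi and Y. Murase [12] for elliptic quasi-variational inequalities (QVI) is extended to constraint sets $K(v)$ which need not be convex. We keep the Mosco-type continuity of $v\mapsto K(v)$ on an invariant weakly compact convex set, and we admit every bounded multivalued pseudo-monotone operator. Convexity is replaced by the requirement that chords of $K(v)$ leave $K(v)$ only to higher order in a compact seminorm. We prove that the Euler characteristic of $K(v)$ is then defined and independent of $v$. The QVI, formulated with Fréchet normals, has at least as many solutions as $K(v)$ has components of non-zero Euler characteristic. A coercive version holds in reflexive spaces. For a class of gradient obstacle problems with a non-convex range constraint, the topological condition is also necessary for solvability for all such operators.

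## 1. Introduction

Let $X$ be a real Banach space, with dual $X^*$ and duality pairing $\langle\cdot,\cdot\rangle$. The data of a quasi-variational inequality are a multivalued operator $A$ from $X$ into $X^*$, an element $g^*\in X^*$ and a family of sets $K(v)\subset X$. When these sets are convex, one looks for $u$ and $u^*$ with

$$u\in K(u),\quad u^*\in Au,\quad \langle u^*-g^*,u-w\rangle\le 0,\quad\forall w\in K(u).\tag{1.1}$$

Such problems originate with A. Bensoussan and J. L. Lions [3], and J. L. Joly and U. Mosco [11] treated them by a compactness method. Kano, Kenmochi and Murase [12] solved (1.1) in reflexive spaces for operators generated by bounded semimonotone operators. They assumed that $K(v_n)\to K(v)$ in the sense of Mosco whenever $v_n\to v$ weakly, together with boundedness or coercivity. C. Kanzow and D. Steck [13] obtained the bounded case for single-valued pseudo-monotone operators in arbitrary Banach spaces, and hemivariational terms are treated in [16]. The convexity of $K(v)$ is essential to the proofs in [12,13,16].

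For a *fixed, norm-compact* set, convexity can be replaced by some local regularity and a non-zero Euler characteristic. This was shown by H. Ben-El-Mechaiekh and W. Kryszewski [2]; see also [6], and [14] for constrained inequalities based on compact set-valued maps. Z. Naniewicz [17] treated pseudo-monotone operators on a fixed set which is star-shaped with respect to a ball. The sets arising in elliptic QVIs, however, move with the unknown and are usually not norm-compact. We know of no earlier existence theorem of Euler characteristic type for them.

The purpose of this paper is to prove such a theorem, with the two main theorems of [12] as its convex case. The inequality must first be localized. Indeed, let $K$ be any closed non-convex set in a Hilbert space, $A$ the identity and $g^*\in(\operatorname{conv}K)\setminus K$. Then (1.1) with $K(u)=K$ would force $u=g^*\notin K$. We therefore study

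$$u\in K(u),\quad u^*\in Au,\quad \langle u^*-g^*,u-w\rangle\le o(|u-w|_X)\quad\text{as } w\to u,\ w\in K(u).\tag{1.2}$$

This says that $g^*-u^*$ is a Fréchet normal to $K(u)$ at $u$. It is equivalent to (1.1) when $K(u)$ is convex. In place of convexity we assume

$$\operatorname{dist}\big(w+t(z-w),K(v)\big)\le t\,\sigma(|z-w|_0),\quad\forall w,z\in K(v),\ \forall t\in[0,1],\tag{1.3}$$

where $|\cdot|_0$ is a compact seminorm and $\sigma(s)=o(s)$. This is a compact-seminorm variant of subsmoothness [1] and, for quadratic $\sigma$, of positive reach [7].

A typical application is the vector-valued gradient obstacle problem with

$$K(v)=\{w\in W^{1,p}(\Omega;\mathbf R^m);\ |\nabla w|\le k_c(v),\ \varphi(w)\le\gamma(v)\ \text{a.e. on }\Omega\},\tag{1.4}$$

where $\Omega\subset\mathbf R^N$ is convex, $p>N$, $k_c$ has a small Lipschitz constant, and $\gamma(v)$ ranges over an interval of regular values of $\varphi$. If the sublevel sets of $\varphi$ at these levels are spherical shells, the problem is solvable for all bounded pseudo-monotone operators exactly when $m$ is odd.

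Several tools are borrowed. Retractions whose displacement is bounded by a multiple of the distance, and their combination with Lefschetz theory, come from [2]. We construct them by an iteration modelled on E. Michael's for paraconvex sets [15]. Patching separating directions by a partition of unity goes back to F. E. Browder [4], and we pass from sequences to the weak topology as in [13]. The main new step is to obtain, from pseudo-monotonicity and (1.3), a *compact* descent map which preserves each moving set $K(v)$ and is homotopic to its identity.

## 2. Main results

Unless the weak topology is mentioned, subsets of $X$ carry the norm topology. An operator is *bounded* if it maps bounded sets into bounded sets. We use singular homology with rational coefficients. A space $S$ is of *finite type* if $\sum_q\dim H_q(S)<\infty$. In that case we put $\chi(S):=\sum_q(-1)^q\dim H_q(S)$, and we denote by $n(S)$ the number of path components $L$ of $S$ with $\chi(L)\ne0$. Thus $\chi(S)\neq0$ implies $n(S)\ge1$.

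**Definition 2.1** (cf. [5]). Let $C\subset X$ be closed and convex. A multivalued operator $A:C\to X^*$ is *pseudo-monotone* if it satisfies the following conditions.

(A1) $Au$ is non-empty, convex and weak\* compact for each $u\in C$.

(A2) If $u_n\to u$ weakly in $C$, $u_n^*\in Au_n$ and $\limsup\langle u_n^*,u_n-u\rangle\le0$, then for each $z\in C$ there is $u^*\in Au$ with $\liminf\langle u_n^*,u_n-z\rangle\ge\langle u^*,u-z\rangle$.

**Definition 2.2.** A *gauge* is a pair $(|\cdot|_0,\sigma)$ such that

- $|\cdot|_0\le|\cdot|_X$ is a seminorm on $X$, and $|z_n|_0\to0$ whenever $z_n\to0$ weakly;
- $\sigma:[0,\infty)\to[0,\infty)$ is continuous and non-decreasing, and $\sigma(s)/s\to0$ as $s\downarrow0$.

A family $\{K(v)\}$ is *compactly subsmooth* if (1.3) holds with one gauge for all $v$.

We write $P(g^*)$ for problem (1.2), and we call $u$ a solution if (1.2) holds for some $u^*$.

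**Theorem 2.1.** *Let $K_0$ be a non-empty, weakly compact and convex subset of a real Banach space $X$, and let $A:K_0\to X^*$ be bounded and pseudo-monotone. Let $K(v)$, $v\in K_0$, be non-empty subsets of $K_0$ with the following properties.*

(K1) *If $v_n\to v$ weakly in $K_0$, each $w\in K(v)$ is the strong limit of a sequence $w_n\in K(v_n)$.*

(K2) *If $v_n\to v$ weakly in $K_0$, $w_n\in K(v_n)$ and $w_n\to w$ weakly, then $w\in K(v)$.*

(K3) *The family $\{K(v)\}$ is compactly subsmooth.*

*Then:*

(a) *Each $K(v)$ is of finite type, and $\chi(K(v))$ does not depend on $v$.*

(b) *For any $v_0\in K_0$ and $g^*\in X^*$, problem $P(g^*)$ has at least $n(K(v_0))$ solutions. In particular it is solvable if $\chi(K(v_0))\ne0$, for instance if one of the sets $K(v)$ is contractible.*

The second theorem covers unbounded constraints. We put $B_R:=\{w\in X;|w|_X\le R\}$.

**Theorem 2.2.** *Let $X$ be reflexive, $A:X\to X^*$ bounded and pseudo-monotone, and $g^*\in X^*$. Let $K(v)$, $v\in X$, be non-empty subsets of $X$ satisfying* (K1) *and* (K2) *with $X$ in place of $K_0$. Assume that for each $R>0$ there is a gauge for which the inequality in* (1.3) *holds whenever $v,w,z\in B_R$. Assume also that there are $R_0>0$ and a non-empty bounded set $G_0\subset X$ with the following two properties. For each $v\in X$ and $w\in K(v)$ with $|w|_X\ge R_0$, some $a\in G_0$ satisfies*

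$$\liminf_{t\downarrow0}t^{-1}\operatorname{dist}\big(w+t(a-w),K(v)\big)=0;\tag{2.1}$$

*and*

$$\langle w^*-g^*,w-a\rangle>0\quad\text{whenever } |w|_X\ge R_0,\ w^*\in Aw,\ a\in G_0.\tag{2.2}$$

*Then assertion* (a) *holds, and $P(g^*)$ has at least $n(K(v_0))$ solutions for any $v_0\in X$.*

**Remark 2.1.** Convex sets satisfy (K3) with $\sigma=0$ and have $\chi=1$. For them, (2.1) holds with any $a\in K(v)\cap G_0$, and the coercivity condition of [12, Theorem 2.2] implies (2.2) for large $R_0$.

Now let $X$ be reflexive and $Au=\tilde A(u,u)$, where $\tilde A$ is bounded and *semimonotone*. The latter means that each $\tilde A(v,\cdot)$ is maximal monotone with domain $X$, and that each element of $\tilde A(v,u)$ is a strong limit of elements of $\tilde A(v_n,u)$ when $v_n\to v$ weakly. By [12, Proposition 2.1], $A$ satisfies (A1). For (A2), take a subsequence which realizes the lower limit and along which $u_n^*\to u^*$ weakly. The same proposition gives $u^*\in Au$ and $\langle u_n^*,u_n\rangle\to\langle u^*,u\rangle$, as required.

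Hence our theorems contain Theorems 2.1 and 2.2 of [12]. They also contain [13, Theorem 4.4].

We next record what (1.2) implies.

**Proposition 2.1.** *If $u$ and $u^*$ satisfy* (1.2), *then*

$$\langle g^*-u^*,h\rangle\le|u^*-g^*|_{X^*}\liminf_{t\downarrow0}t^{-1}\operatorname{dist}(u+th,K(u)),\quad\forall h\in X.\tag{2.3}$$

*Under* (K3), *the inequality in* (1.2) *is equivalent to*

$$\langle u^*-g^*,u-w\rangle\le|u^*-g^*|_{X^*}\,\sigma(|u-w|_0),\quad\forall w\in K(u).\tag{2.4}$$

**Proof.** Choose $w_t\in K(u)$ with $|w_t-u-th|_X\le\operatorname{dist}(u+th,K(u))+t^2$. Then $|w_t-u|_X=O(t)$, so $\langle g^*-u^*,w_t-u\rangle\le o(t)$. This gives (2.3). Taking $h=w-u$ and using (1.3), we get (2.4). The converse follows from $\sigma(s)=o(s)$. ♢

**Remark 2.2.** The condition $\sigma(s)=o(s)$ cannot be relaxed to $\sigma(s)=2\varepsilon s$, however small $\varepsilon>0$ is. Consider the fixed contractible set

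$$K=\{(x,r)\in\mathbf R^2\times\mathbf R;\ |x|\le1,\ -1\le r\le\varepsilon|x|\}.$$

Lowering the last coordinate of a point on a chord shows that (1.3) holds with this $\sigma$ and the Euclidean norm. Let $g^*=0$ and let $A$ be the monotone operator $A(x,r)=(Jx,-1)$, where $J$ is the rotation by $\pi/2$. At a solution, (2.3) with $h=(-Jx,0)$ gives $x=0$. Then (2.3) with $h=(e,\varepsilon)$, $|e|=1$, gives $\varepsilon\le0$. So there is no solution.

Re-entrant corners of this kind are admitted in [2,17], which use larger normal cones, and those results are not contained in ours. We do not know whether the compactness of $|\cdot|_0$ can be dropped.

The proofs use two known results. The first is the Eberlein–Šmulian theorem with Day's lemma; see [8].

**Proposition 2.2.** *A weakly compact subset $C$ of a Banach space is weakly sequentially compact. Every point in the weak closure of a set $S\subset C$ is the weak limit of a sequence in $S$. Consequently, weak closedness and weak continuity on $C$ can be tested by sequences.*

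The second is the fixed point index of A. Granas [9] for metrizable absolute neighbourhood retracts (ANRs). Convex subsets of normed spaces are ANRs, and so are retracts of open subsets of normed spaces.

**Proposition 2.3.** *Let $W$ be an open subset of an ANR $Z$. To each continuous $\Phi:W\to Z$ with relatively compact range and compact fixed point set, an integer $\operatorname{ind}\Phi$ is assigned with the following properties.*

(i) *If $\operatorname{ind}\Phi\ne0$, then $\Phi$ has a fixed point.*

(ii) *The index is constant along a homotopy $[0,1]\times W\to Z$ with relatively compact range whose fixed points form a compact subset of $W$.*

(iii) *If $\Phi(W)$ lies in a closed ANR $Z'\subset Z$, then $\Phi$ and its restriction $W\cap Z'\to Z'$ have the same index.*

(iv) *If $W=Z$, then $H_*(Z)/\bigcup_k\ker\Phi_*^k$ has finite total dimension, and $\operatorname{ind}\Phi$ is the Lefschetz number of $\Phi_*$ on this quotient. In particular, if $\Phi$ is homotopic to the identity, then $Z$ is of finite type and $\operatorname{ind}\Phi=\chi(Z)$.*

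## 3. Proof of main theorems

The hypotheses of Theorem 2.1 are in force until its proof is complete. Replacing $A$ by $A-g^*$, we assume $g^*=0$. Fix $M>0$ and $\delta>0$ such that

$$|v^*|_{X^*}\le M\quad(v\in K_0,\ v^*\in Av),\qquad \sigma(8s)\le s/4\quad(0\le s\le\delta).\tag{3.1}$$

The number $\delta$ depends only on $\sigma$. We give the weak topology to $K_0$ and to the graph

$$E:=\{(v,w);\ v\in K_0,\ w\in K(v)\}.$$

By (K2) and Proposition 2.2, $E$ is compact and each $K(v)$ is weakly compact. Hence $d(v,y):=\operatorname{dist}(y,K(v))$ is attained for every $y\in X$.

The function $d$ is continuous on $K_0\times X$. Indeed, let $v_n\to v$ weakly. Then (K1) gives $\limsup d(v_n,y)\le d(v,y)$. Applying (K2) to weakly convergent subsequences of nearest points gives $\liminf d(v_n,y)\ge d(v,y)$. Finally, $d$ is 1-Lipschitz in $y$.

We first extend (1.3) from chords to convex hulls.

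**Lemma 3.1.** *Let $y=\sum_{i=1}^n\lambda_iw_i$ be a convex combination of points $w_i\in K(v)$, and put $d=d(v,y)$.*

(a) *For each $w\in K(v)$, we have $d(v,w+t(y-w))\le t\sum_i\lambda_i\sigma(|w_i-w|_0)+o(t)$ as $t\downarrow0$.*

(b) *If $w\in K(v)$ is nearest to $y$, then $d\le\sum_i\lambda_i\sigma(|w_i-w|_0)$.*

(c) *If $|w_i-w_j|_0\le\delta$ for all $i,j$, then $d\le\delta/8$, and*

$$d\le2\sum_i\lambda_i\sigma(2|w_i-x|_0)\quad\text{for every } x\in X\text{ with }|x-y|_X\le3d.\tag{3.2}$$

**Proof.** Put $x_0=w$, and let $x_i\in K(v)$ be nearest to $x_{i-1}+t\lambda_i(w_i-x_{i-1})$ for $i=1,\dots,n$. Then $|x_i-w|_X=O(t)$. By (1.3) and the continuity of $\sigma$,

$$|x_i-x_{i-1}-t\lambda_i(w_i-w)|_X\le t\lambda_i\sigma(|w_i-w|_0)+o(t).$$

Summation over $i$ gives (a). If $w$ is nearest to $y$, then $d\le(1-t)d+d(v,w+t(y-w))$, so (b) follows from (a).

For (c), suppose first that $d\le\delta$. With $w$ as in (b), we have $|w_i-w|_0\le|w_i-x|_0+4d$. Since $\sigma(a+b)\le\sigma(2a)+\sigma(2b)$, part (b) and (3.1) give

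$$d\le\sum_i\lambda_i\sigma(2|w_i-x|_0)+d/4.$$

This implies (3.2), and the choice $x=y$ gives $d\le2\sigma(2\delta)\le\delta/8$. Thus the continuous function $\lambda\mapsto d(v,\sum\lambda_iw_i)$ on the simplex takes no value in $(\delta/8,\delta]$. It vanishes at the vertices, so it never exceeds $\delta/8$. The supposition $d\le\delta$ therefore always holds. ♢

**Lemma 3.2.** *On the open set $\mathcal U:=\{(v,y)\in K_0\times X;\ d(v,y)<\delta\}$ there is a continuous map $\rho:\mathcal U\to X$ such that*

$$\rho(v,y)\in K(v),\qquad|\rho(v,y)-y|_X\le3d(v,y).\tag{3.3}$$

**Proof.** The product of the compact space $K_0$ and the metric space $X$ is paracompact. So is its $F_\sigma$ subset $\mathcal U':=\{0<d<\delta\}$. The open sets

$$\{(v,y)\in\mathcal U';\ |z-y|_X<\tfrac32d(v,y),\ d(v,z)<\tfrac18d(v,y)\},\qquad z\in K_0,$$

cover $\mathcal U'$, as one sees by taking $z\in K(v)$ nearest to $y$. Let $\{\lambda_z\}$ be a locally finite partition of unity subordinate to this cover. Put $T(v,y)=\sum_z\lambda_z(v,y)z$ on $\mathcal U'$, and $T(v,y)=y$ where $d(v,y)=0$. Then $|T(v,y)-y|_X\le\frac32d(v,y)$, so $T$ is continuous on $\mathcal U$.

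Fix $(v,y)\in\mathcal U'$ and write $d=d(v,y)$. For each $z$ with $\lambda_z(v,y)>0$, choose $w_z\in K(v)$ with $|w_z-z|_X<d/8$, and put $y'=\sum\lambda_z(v,y)w_z$. The points $w_z$ are within $13d/4$ of each other, and hence of $y'$. They are therefore within $8d$ of any point of $K(v)$ nearest to $y'$. Lemma 3.1(b) gives $d(v,y')\le\sigma(8d)\le d/4$. Hence

$$d(v,T(v,y))\le d/8+d/4\le d/2.$$

Define $y_0=y$ and $y_{k+1}=T(v,y_k)$. Then $d(v,y_k)\le2^{-k}d$ and $|y_{k+1}-y_k|_X\le\frac32\,2^{-k}d$. The $y_k$ are continuous functions of $(v,y)$ and converge uniformly on $\mathcal U$. Their limit $\rho$ satisfies (3.3). ♢

The next lemma is the only place where pseudo-monotonicity is used.

**Lemma 3.3.** *Suppose that $u\in K(u)$ is not a solution of $P(0)$. Then there are $z\in K(u)$ with $|z-u|_X<\delta/2$, a number $\theta>0$ and a weak neighbourhood $U$ of $u$ in $K_0$ such that*

$$\langle v^*,z-v\rangle+6M\sigma(2|z-v|_0)\le-\theta,\quad\forall v\in U,\ \forall v^*\in Av.\tag{3.4}$$

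**Proof.** For $w\in K(u)$, consider the weak\* continuous affine function

$$\ell_w(u^*)=\langle u^*,w-u\rangle+M\sigma(|w-u|_0).$$

Since $u$ is not a solution, at each $u^*\in Au$ some $\ell_w$ is negative. By (A1), finitely many points $w_1,\dots,w_n$ suffice. The image of $Au$ under $(\ell_{w_1},\dots,\ell_{w_n})$ is compact, convex and disjoint from $[0,\infty)^n$. Strict separation gives convex weights $\lambda_i$ and $c>0$ such that

$$\langle u^*,y-u\rangle+Ms\le-4c,\quad\forall u^*\in Au,$$

where $y:=\sum\lambda_iw_i\in K_0$ and $s:=\sum\lambda_i\sigma(|w_i-u|_0)$.

Suppose that $v_k\to u$ weakly, $v_k^*\in Av_k$ and $\limsup\langle v_k^*,v_k-u\rangle\le0$. Applying (A2) at the test points $u$ and $y$, we find

$$\langle v_k^*,v_k-u\rangle\to0,\qquad\limsup\langle v_k^*,y-u\rangle+Ms\le-4c.\tag{3.5}$$

This has two consequences.

(I) For each $\varepsilon>0$ there is a weak neighbourhood of $u$ on which $\langle v^*,v-u\rangle\ge-\varepsilon$ for all $v^*\in Av$.

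(II) There are $a>0$ and a weak neighbourhood $U_0$ of $u$ such that, for $v\in U_0$ and $v^*\in Av$,

$$\langle v^*,v-u\rangle\le a\quad\Longrightarrow\quad\langle v^*,y-u\rangle+Ms\le-3c.$$

If (I) failed, Proposition 2.2 would give a sequence contradicting (3.5). Suppose that (II) fails. Let $S$ be the set of pairs $(v,1/j)$, $j\in\mathbf N$, for which some $v^*\in Av$ satisfies $\langle v^*,v-u\rangle\le1/j$ and $\langle v^*,y-u\rangle+Ms>-3c$. Then $(u,0)$ lies in the weak closure of $S$. Proposition 2.2, applied to $K_0\times[0,1]\subset X\times\mathbf R$, again gives a sequence contradicting (3.5).

Let $z_t\in K(u)$ be nearest to $u+t(y-u)$. By Lemma 3.1(a),

$$\langle v^*,z_t-v\rangle\le-\langle v^*,v-u\rangle+t\big(\langle v^*,y-u\rangle+Ms\big)+o(t),$$

uniformly in $v\in K_0$ and $v^*\in Av$. By (I), there is a weak neighbourhood $U_t\subset U_0$ of $u$ on which $\langle v^*,v-u\rangle\ge-ct$ and $|v-u|_0\le t$. On $U_t$ we have $|z_t-v|_0=O(t)$, so $\sigma(2|z_t-v|_0)=o(t)$ uniformly.

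Distinguishing the cases $\langle v^*,v-u\rangle\le a$ and $\langle v^*,v-u\rangle>a$, we see that on $U_t$ the left side of (3.4) with $z=z_t$ is at most

$$\max\{-2ct,\ -a+O(t)\}+o(t).$$

It remains to fix a small $t$ and take $z=z_t$, $U=U_t$ and $\theta=ct$. ♢

**Lemma 3.4.** *Suppose that there is a continuous map $f:E\to X$ with*

$$f(v,w)\in K(v),\qquad|f(v,w)-w|_0\le\delta,\quad\forall(v,w)\in E.\tag{3.6}$$

*Then assertion* (a) *of Theorem 2.1 holds. If the common value of $\chi(K(v))$ is not zero, then $f(u,u)=u$ for some $u\in K(u)$.*

**Proof.** Let $v_0,v_1\in K_0$. Since $f(E)$ is norm-compact, so is the closed convex hull $Q\subset K_0$ of $f(E)\cup\{v_0,v_1\}$. Put $Z=Q\times X$ and $W=\mathcal U\cap Z$. For $s\in[0,1]$ define $\Phi_s:W\to Q\times Q\subset Z$ by

$$\Phi_s(v,y)=\big((1-s)F(v,y)+sv_0,\ F(v,y)\big),\qquad F(v,y):=f(v,\rho(v,y)).$$

Every fixed point of $\Phi_s$ satisfies $y\in K(v)$. It therefore lies in the compact set $E\cap(Q\times Q)\subset W$. So the fixed points of the homotopy form a compact set, and $\operatorname{ind}\Phi_0=\operatorname{ind}\Phi_1$.

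By Lemma 3.2, $K(v_0)$ is a retract of an open subset of $X$, hence an ANR. Apply Proposition 2.3(iii) to $\Phi_1$, first with $\{v_0\}\times X$ and then with $\{v_0\}\times K(v_0)$. This shows that $\operatorname{ind}\Phi_1$ is the index of the compact map $f(v_0,\cdot):K(v_0)\to K(v_0)$.

By (3.6) and Lemma 3.1(c), the formula $\rho(v_0,(1-t)w+tf(v_0,w))$ defines a homotopy from the identity of $K(v_0)$ to this map. By Proposition 2.3(iv), $K(v_0)$ is of finite type and $\operatorname{ind}\Phi_0=\chi(K(v_0))$. The same argument applies to $v_1$ with the same $\Phi_0$, which proves (a).

If the index is not zero, $\Phi_0$ has a fixed point $(u,y)$. Then $u=y=F(u,u)\in K(u)$. Hence $\rho(u,u)=u$ and $f(u,u)=u$. ♢

**Proof of Theorem 2.1.** There are three steps: (A) the construction of maps satisfying (3.6); (B) the existence of a solution when $\chi\neq0$; (C) the separation of components.

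*(Step A)* For each $e=(v_e,w_e)\in E$, choose $z_e\in K(v_e)$ with $|z_e-w_e|_0<\delta/2$. The choice $z_e=w_e$ is always possible. Since $\rho(v_e,z_e)=z_e$, every sufficiently small open neighbourhood $O_e$ of $e$ in $E$ satisfies

$$d(v,z_e)<\delta,\qquad|\rho(v,z_e)-w|_0<\delta/2,\quad\forall(v,w)\in O_e.$$

Take a finite subcover $\{O_j\}$, with corresponding points $z_j$, and a partition of unity $\{\lambda_j\}$ on $E$ with $\operatorname{supp}\lambda_j\subset O_j$. Put

$$y(v,w)=\sum_j\lambda_j(v,w)\rho(v,z_j),\qquad f(v,w)=\rho(v,y(v,w)).\tag{3.7}$$

The points $\rho(v,z_j)$ with $\lambda_j(v,w)>0$ have mutual $|\cdot|_0$-distances less than $\delta$. Lemma 3.1(c) gives $d(v,y(v,w))\le\delta/8$. So $f$ is well defined and continuous, and $|f(v,w)-w|_0\le\delta/2+3\delta/8$. Thus (3.6) holds, and Lemma 3.4 proves (a).

*(Step B)* Suppose that $\chi(K(v))\ne0$ and that $P(0)$ has no solution. We make particular choices in Step A. If $v_e\ne w_e$, take $z_e=w_e$ and let $O_e$ be disjoint from the diagonal. If $v_e=w_e$, take $z_e$ from Lemma 3.3. Since $\rho(v,z_e)\to z_e$ strongly as $v\to v_e$ weakly, (3.4) allows us to shrink $O_e$ so that

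$$\langle v^*,\rho(v,z_e)-v\rangle+6M\sigma(2|\rho(v,z_e)-v|_0)<0,\quad\forall(v,w)\in O_e,\ \forall v^*\in Av.\tag{3.8}$$

By Lemma 3.4, the map (3.7) satisfies $f(u,u)=u$ for some $u\in K(u)$. Write $y=y(u,u)$ and $\lambda_j=\lambda_j(u,u)$. Each $O_j$ with $\lambda_j>0$ meets the diagonal, so it satisfies (3.8); for these $j$ put $w_j=\rho(u,z_j)$. Since $u=\rho(u,y)$, estimate (3.3) and then (3.2) with $x=u$ give

$$|u-y|_X\le3d(u,y)\le6\sum_j\lambda_j\sigma(2|w_j-u|_0).$$

For any $u^*\in Au$ we obtain

$$0=\langle u^*,y-u\rangle+\langle u^*,u-y\rangle\le\sum_j\lambda_j\big\{\langle u^*,w_j-u\rangle+6M\sigma(2|w_j-u|_0)\big\}<0.$$

This contradiction shows that $P(0)$ has a solution.

*(Step C)* By Lemmas 3.1(c) and 3.2,

$$w,z\in K(v),\ |w-z|_0\le\delta\quad\Longrightarrow\quad w\text{ and }z\text{ lie in the same path component of }K(v).\tag{3.9}$$

So the path components are relatively open, and by (a) they are finite in number.

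Let $H(v,v')$ be the Hausdorff distance between $K(v)$ and $K(v')$ with respect to $|\cdot|_0$. We claim that $H(v_n,v)\to0$ when $v_n\to v$ weakly. Otherwise, along a subsequence, there are points $w_n\in K(v_n)$ staying away from $K(v)$, or points $w_n\in K(v)$ staying away from $K(v_n)$. A further subsequence converges weakly, and hence in $|\cdot|_0$, to a point which lies in $K(v)$ by (K2). This is absurd in the first case and contradicts (K1) in the second. So the pseudometric $H$ is continuous on $K_0$.

When $H(v,v')<\delta/3$, call components $L\subset K(v)$ and $L'\subset K(v')$ *adjacent* if they contain points at $|\cdot|_0$-distance less than $\delta/3$. Any two points of $L$ are joined by a finite chain in $L$ with steps less than $\delta/3$. Replacing its members by points of $K(v')$ within $\delta/3$ gives a chain with steps less than $\delta$. By (3.9), $L$ is therefore adjacent to exactly one $L'$, and by symmetry adjacency is a bijection.

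If $H(v,v')$ and $H(v,v'')$ are less than $\delta/6$, then components of $K(v')$ and $K(v'')$ adjacent to the same $L\subset K(v)$ are adjacent to each other. Hence these bijections make the set of pairs $(v,L)$ a finite covering space of $K_0$. Since $K_0$ is convex, it is simply connected and locally path connected in the weak topology, and the covering is trivial. We may thus label the components $K^1(v),\dots,K^l(v)$ so that $K^i(v')$ is adjacent to $K^i(v)$ for all $v'$ near $v$.

Each family $K^i$ satisfies (K1) and (K2), because in both conditions $|w_n-w|_0<\delta/3$ for large $n$. To check (K3), let $w,z\in K^i(v)$ and $y=w+t(z-w)$. If $|z-w|_0\le\delta/2$, a point of $K(v)$ nearest to $y$ is within $|\cdot|_0$-distance $\delta/2+\delta/8$ of $w$, so it lies in $K^i(v)$. In all cases $\operatorname{dist}(y,K^i(v))\le t\operatorname{diam}K_0$. Hence $K^i$ satisfies (1.3) with the function

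$$\sigma(s)+(4s/\delta-1)^+\operatorname{diam}K_0.$$

For each $i$ with $\chi(K^i(v_0))\ne0$, Step B applied to $K^i$ gives a solution $u_i\in K^i(u_i)$. Since $K^i(u_i)$ is relatively open in $K(u_i)$, it also solves the original problem. The $u_i$ are distinct, because the sets $K^i(u)$ are disjoint for each $u$. ♢

**Proof of Theorem 2.2.** Fix $R\ge\max\{R_0,|v_0|_X\}$ with $R>2\sup_{a\in G_0}|a|_X$. For $r\ge R$ put $K_r(v):=K(v)\cap B_r$. We first show that $K_r(v)\neq\emptyset$ and

$$\operatorname{dist}(y,K_r(v))\le3(|y|_X-r)^+,\quad\forall y\in K(v).\tag{3.10}$$

By reflexivity and (K2), the function $\psi(w)=(|w|_X-r)^++\frac13|w-y|_X$ attains its minimum on $K(v)$ at some $w$. Suppose that $|w|_X>r$. By (2.1), along a sequence $t\downarrow0$ there are points $w_t=w+t(a-w)+o(t)$ in $K(v)$. They satisfy

$$\psi(w_t)-\psi(w)\le-t(|w|_X-|a|_X)+\tfrac t3(|w|_X+|a|_X)+o(t).$$

The right side is negative for small $t$, since $|w|_X>2|a|_X$. Hence $w\in K_r(v)$, and $\psi(w)\le\psi(y)$ gives (3.10).

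For $y\in B_r$, apply (3.10) to a point of $K(v)$ nearest to $y$. This yields

$$\operatorname{dist}(y,K_r(v))\le4\operatorname{dist}(y,K(v)).$$

Consequently, for $R\le r\le R'$, the families $\{K_r(v);v\in B_{R'}\}$ satisfy (K1)–(K3) with one gauge depending only on $R'$. Let $\delta$ be the corresponding number in (3.1), and let $\rho_r$ be the retraction onto $K_r(v_0)$ given by Lemma 3.2.

Next we compare the homology of these sets. Let $R\le r\le r'\le R'$ and $r'-r<\delta/9$. By (3.10) and (3.3), $\rho_r$ is defined on $K_{r'}(v_0)$ and moves its points by less than $\delta$. So $\rho_{r'}((1-t)y+t\rho_r(y))$ is a deformation retraction of $K_{r'}(v_0)$ onto $K_r(v_0)$. After finitely many steps, we see that the inclusion $K_R(v_0)\subset K_{R'}(v_0)$ is a homotopy equivalence for every $R'\ge R$.

Singular chains have bounded support, so the inclusion $K_R(v_0)\subset K(v_0)$ induces an isomorphism in homology. The two sets therefore have the same $\chi$ and the same $n$. Since $R$ can be taken arbitrarily large, assertion (a) follows from Theorem 2.1.

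Theorem 2.1 also gives $n(K(v_0))$ solutions for the family $K_R$ on $B_R$. Let $u$ be one of them, with $u^*\in Au$, and suppose that $|u|_X=R$. By (2.1), there are points $u+t(a-u)+o(t)\in K(u)$ along a sequence $t\downarrow0$. They lie in $B_R$ for small $t$, because $|a|_X<R$. Then (2.3) for $K_R$ gives $\langle u^*-g^*,u-a\rangle\le0$, contrary to (2.2). Hence $|u|_X<R$. Since (1.2) is a local condition, $u$ solves $P(g^*)$. ♢

## 4. Application to obstacle problems

Let $\Omega\subset\mathbf R^N$ be a bounded convex domain containing $0$, and put $X:=W^{1,p}(\Omega;\mathbf R^m)$ with $N<p<\infty$. We write $|\cdot|_\infty$ for the supremum norm, and we assume the following.

(h1) $k_c:\mathbf R^m\to[k_*,k^*]$, with $k_*>0$, has a Lipschitz constant $\ell$ satisfying $2\ell k^*\sup_{x\in\Omega}|x|\le k_*$.

(h2) $\varphi\in C^\infty(\mathbf R^m)$ tends to $+\infty$ at infinity and has no critical value in $[\gamma_0,\gamma_1]$, and $D:=\{\varphi\le\gamma_0\}$ is non-empty.

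(h3) $\gamma:X\to[\gamma_0,\gamma_1]$ is weakly sequentially continuous.

**Application 4.1.** (Gradient obstacle problem with a non-convex range constraint)

Define $K(v)$ by (1.4). Choose $r$ so that the ball of radius $r$ in $\mathbf R^m$ contains $\{\varphi\le\gamma_1\}$, and put

$$K_0:=\{w\in X;\ |\nabla w|\le k^*,\ |w|\le r\ \text{a.e. on }\Omega\}.$$

This set is weakly compact and convex, and it contains every $K(v)$. Its elements are $k^*$-Lipschitz, and weak convergence in it implies uniform convergence. Each $K(v)$ contains the constant maps with values in $D$.

**Lemma 4.1.** *Under* (h1)–(h3), *the family $\{K(v);v\in K_0\}$ satisfies* (K1)–(K3), *with $|\cdot|_0$ a multiple of $|\cdot|_\infty$ and $\sigma(s)=Cs^2$. Each $K(v)$ is homotopy equivalent to $D$.*

**Proof.** For $\theta\in[0,1]$ put $w_\theta(x)=w(\theta x)$. For $v\in K_0$, (h1) gives $k_c(v(\theta x))\le\frac{3-\theta}2k_c(v(x))$. Since $\theta(3-\theta)\le1+\theta$,

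$$|\nabla w|\le k_c(v)\quad\Longrightarrow\quad|\nabla w_\theta|\le\tfrac{1+\theta}2k_c(v).\tag{4.1}$$

The map $(\theta,w)\mapsto w_\theta$ is continuous from $[0,1]\times K(v)$ into $K(v)$. For $\theta>0$ this follows from the continuity of dilations in $L^p$, and at $\theta=0$ from $|\nabla w_\theta|\le\theta k^*$. It deforms $K(v)$ onto the set of constants $\{\varphi\le\gamma(v)\}$. By (h2), this set deforms onto $D$ along the gradient lines of $\varphi$.

Next we prove an error bound. Let $v,y\in K_0$ with $|\nabla y|\le k_c(v)$, and put $e=\sup_\Omega(\varphi(y)-\gamma(v))^+$. We claim that

$$\operatorname{dist}(y,K(v))\le Ce,\tag{4.2}$$

where $C$ denotes constants depending only on the data.

Choose $\varepsilon,\nu>0$ so that $|\nabla\varphi|^2\ge\nu$ on $\{\gamma_0-\varepsilon\le\varphi\le\gamma_1+\varepsilon\}$. Let $b>0$ bound the Hessian of $\varphi$ on the ball of radius $r$. For $s\in(0,1]$ with $\nu s/(2b)\le\varepsilon$, put

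$$z=y_{1-s}-\frac s{2b}(\nabla\varphi)(y_{1-s}).$$

By (4.1), $|\nabla z|\le(1+\frac s2)(1-\frac s2)k_c(v)\le k_c(v)$. Also $|z-y|_\infty\le Cs$. Taylor's formula gives

$$\varphi(z)\le\varphi(y_{1-s})-\frac s{2b}|(\nabla\varphi)(y_{1-s})|^2+Cs^2.$$

Suppose that $e\le\varepsilon$. Then the right side is at most $\gamma(v)+e-\nu s/(2b)+Cs^2$, both where $\varphi(y_{1-s})\ge\gamma_0-\varepsilon$ and where $\varphi(y_{1-s})<\gamma_0-\varepsilon$. Hence, for $t\in[0,1]$,

$$\varphi(y+t(z-y))\le(1-t)\varphi(y)+t\varphi(z)+Cts^2\le\gamma(v)+e-t\kappa,\qquad\kappa:=\frac{\nu s}{2b}-2Cs^2.$$

Fix $s$ so small that $\kappa>0$, and note that $\kappa\le\varepsilon$. If $e\le\kappa$, the choice $t=e/\kappa$ gives a point of $K(v)$, and (4.2) follows because $|z-y|_X\le C$. If $e>\kappa$, then (4.2) follows from the boundedness of $K_0$.

For $w,z\in K(v)$, the point $y=w+t(z-w)$ has $e\le\frac b2t|z-w|_\infty^2$. So (4.2) gives (K3).

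For (K1), let $v_n\to v$ weakly in $K_0$ and $w\in K(v)$. Put $\mu_n=\min\{1,\inf_\Omega k_c(v_n)/k_c(v)\}$, so that $\mu_n\to1$. Applying (4.2) to $v_n$ and $y=\mu_nw$ gives $\operatorname{dist}(w,K(v_n))\to0$.

For (K2), the range constraint passes to the limit by uniform convergence and (h3). For each $\eta>0$, the weakly closed set $\{w;|\nabla w|\le k_c(v)+\eta\}$ contains $w_n$ for large $n$, so the gradient constraint passes to the limit too. ♢

By Proposition 2.1, problem $P(g^*)$ now asks for $u\in K(u)$, $u^*\in Au$ and $C\ge0$ with

$$\langle u^*-g^*,u-w\rangle\le C|u-w|_\infty^2,\quad\forall w\in K(u).\tag{4.3}$$

For this problem the topological condition of Theorem 2.1 is exact.

**Proposition 4.1.** *Assume* (h1)–(h3). *For every bounded pseudo-monotone $A:K_0\to X^*$ and every $g^*\in X^*$, problem* (4.3) *has at least $n(D)$ solutions. If $n(D)=0$, there is an operator generated by a bounded semimonotone operator for which* (4.3) *with $g^*=0$ has no solution.*

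**Proof.** The first assertion follows from Theorem 2.1 and Lemma 4.1.

Let $n(D)=0$; then $m\ge2$. By Hopf's theorems (see [10, Chapter 5]), the outer unit normal on the boundary of each component of $D$ has degree equal to the Euler characteristic of that component. This degree is zero, so the normal extends to a continuous unit vector field on the component. Reverse its sign, continue it by $-\nabla\varphi/|\nabla\varphi|$ on $\{\gamma_0\le\varphi\le\gamma_1\}$, and extend it to a bounded continuous field $\xi$ on $\mathbf R^m$.

Put $\alpha=1-N/p$ and

$$\Theta(w)=\sup_{x\in\Omega\setminus\{0\}}\frac{|w(x)-w(0)|}{|x|^\alpha},\qquad\langle Bv,w\rangle=\xi(v(0))\cdot w(0).$$

By Morrey's inequality, $\Theta$ is a continuous seminorm on $X$. The operator $B$ maps weakly convergent sequences to strongly convergent ones. Hence $\tilde A(v,u):=\partial\Theta(u)-Bv$ is bounded and semimonotone.

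Suppose that $u$ solves (4.3) with $g^*=0$, $u^*=\zeta-Bu$ and $\zeta\in\partial\Theta(u)$. We have $u_\theta\in K(u)$, $u_\theta(0)=u(0)$ and $\Theta(u_\theta)\le\theta^\alpha\Theta(u)$. Therefore

$$(1-\theta^\alpha)\Theta(u)\le\langle\zeta,u-u_\theta\rangle=\langle u^*,u-u_\theta\rangle\le C'(1-\theta)^2.$$

Letting $\theta\uparrow1$ gives $\Theta(u)=0$, so $u$ is constant. Then $w=u+t\xi(u)\in K(u)$ for small $t>0$. Since $\zeta$ vanishes on constants and $|\xi(u)|=1$, inequality (4.3) becomes $t\le Ct^2$. This is false for small $t$. ♢

For a concrete case, assume also $p\ge2$. Let $a_{ij}(x,\eta)$ and $h(x,\eta)\in\mathbf R^m$ be continuous on $\bar\Omega\times\mathbf R^m$, with $(a_{ij})$ positive semidefinite. Then

$$\langle\tilde A(v,u),w\rangle=\sum_{i,j=1}^N\int_\Omega a_{ij}(x,v)\frac{\partial u}{\partial x_i}\cdot\frac{\partial w}{\partial x_j}\,dx+\int_\Omega h(x,v)\cdot w\,dx$$

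defines a bounded semimonotone operator, which need not have a potential. Take $\varphi(y)=(|y|^2-2)^2$ and $0<\gamma_0\le\gamma_1<4$. Then $D$ is a spherical shell and $\chi(D)=1-(-1)^m$. So (4.3) is solvable for this operator and every $g^*$ when $m$ is odd. When $m$ is even, $D$ is connected and $n(D)=0$, so the second assertion of Proposition 4.1 applies.

## 5. Application to a problem with a non-local constraint

Let $\Omega\subset\mathbf R^N$ be a bounded smooth domain and $X:=W^{1,p}(\Omega;\mathbf R^m)$ with $1<p<\infty$. Write $\bar w$ for the mean value of $w$ over $\Omega$. Given a weakly sequentially continuous functional $r:X\to[r_0,r_1]$ with $r_0>0$, put

$$K(v):=\{w\in X;\ |\bar w|=r(v)\}.$$

These sets are unbounded, have no interior points and are not star-shaped. Let $G_0$ be the set of constant maps of length at most $r_1$.

**Proposition 5.1.** *Let $m$ be odd and $g^*\in X^*$. Let $A:X\to X^*$ be bounded and pseudo-monotone, and assume* (2.2) *for some $R_0$. Then there are $u\in X$, $u^*\in Au$ and $\lambda\in\mathbf R$ such that*

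$$|\bar u|=r(u),\qquad\langle u^*-g^*,w\rangle=\lambda\,\bar u\cdot\bar w,\quad\forall w\in X.\tag{5.1}$$

**Proof.** Adding a suitable constant to $y\in X$ shows that

$$\operatorname{dist}(y,K(v))\le C\,\big||\bar y|-r(v)\big|.\tag{5.2}$$

This gives (K1), and (K2) is immediate. For $w,z\in K(v)$ and $y=w+t(z-w)$, we have $r(v)^2-|\bar y|^2=t(1-t)|\bar z-\bar w|^2$. So (1.3) holds with $|w|_0$ a multiple of $|\bar w|$ and with quadratic $\sigma$.

The segment from $w\in K(v)$ to the constant $\bar w\in G_0$ lies in $K(v)$. Hence (2.1) holds, and $K(v)$ deforms onto a sphere $S^{m-1}$, whose Euler characteristic is $2$. Theorem 2.2 now gives a solution $u$, with $u^*\in Au$.

If $\bar u\cdot\bar h=0$, then (5.2) gives $\operatorname{dist}(u\pm th,K(u))=O(t^2)$, and (2.3) yields $\langle u^*-g^*,h\rangle=0$. Thus $u^*-g^*$ is a multiple of the functional $h\mapsto\bar u\cdot\bar h$, which is (5.1). ♢

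**(Example 5.1)** The parity assumption cannot be omitted. Let $m$ be even, $p=2$ and $g^*=0$. Let $J$ be an orthogonal skew-symmetric matrix, and put

$$\langle Au,w\rangle=\int_\Omega(\nabla u:\nabla w+u\cdot w+Ju\cdot w)\,dx.$$

This operator is bounded, linear and strongly monotone, so it satisfies (2.2). Taking $w=J\bar u$ in (5.1) gives $|\Omega|\,|\bar u|^2=0$, which contradicts $|\bar u|\ge r_0$.
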